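# Reordering Buffers for Directed Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reordering buffer lets a server choose its next request among the first $k$ unserved ones, with the aim of reducing the distance it travels. The known guarantees for general metric spaces assume that a move costs the same in both directions. We ask what remains of them when this assumption is dropped and only the triangle inequality is kept.

The answer depends on the relative sizes of the online and the offline buffer. If both have size $k$, the deterministic competitive ratio for directed metric spaces is $\Theta(k)$. A constant factor of additional space reduces the ratio exponentially. Against an offline buffer of size $h$, we obtain ratio $O(\log^3 h)$ with a randomized algorithm and buffer size $11h$ (oblivious adversary), and ratio $O(\log^6 h)$ with a deterministic algorithm and buffer size $121h$. These bounds hold in every directed metric space and do not depend on its size or aspect ratio. The two algorithms take exponential time. Finally, no buffer size allows a deterministic ratio below $\Omega(\log h)$ on all directed metric spaces.

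**Keywords:** Online Algorithms, Reordering Buffer, Directed Metric Spaces, Resource Augmentation

## 1. INTRODUCTION

The input of the reordering buffer problem is a finite sequence of requests, each located at a point of a space $(V,d)$. A server starts at a point $x_0$. A buffer of size $k$ holds the first $k$ unserved requests. In each step the server moves to one of them and serves it, paying $d(p,q)$ for a move from $p$ to $q$. Thus the $u$-th request served is among the first $u+k-1$ requests of the input. An online algorithm knows only $x_0$, the requests that have entered its buffer, and the distances between these points.

Englert, Räcke, and Westermann [8] gave the first polylogarithmic guarantee for general metric spaces. Their approach passes through trees and so depends on the symmetry of $d$. In the standard applications, however, costs often have a direction.

- In a paint shop, changing from a dark to a light color can require more cleaning than the opposite change.
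- On a rotating disk, the sector just ahead of the head is reached at once, while the sector just behind it requires a full revolution.

We therefore study *directed metric spaces*. Here $d$ is nonnegative, $d(x,y)=0$ exactly if $x=y$, and $d(x,z)\le d(x,y)+d(y,z)$, but $d(x,y)$ and $d(y,x)$ may differ arbitrarily. A cheap move can now make a waiting request arbitrarily expensive, so it is not evident that any competitive ratio depending only on $k$ exists. Serving the requests in input order, for instance, has unbounded ratio already for two requests.

We write $\mathrm{OPT}_h$ for the optimal offline cost with buffer size $h$. Our algorithms are described by walks that may contain extra points. Skipping these points does not increase the cost.

### 1.1 Related Work

Räcke, Sohler, and Westermann [15] introduced the problem for uniform metrics. There the deterministic ratio lies between $\Omega(\sqrt{\log k/\log\log k})$ and $O(\sqrt{\log k})$ [1], and the randomized ratio is $\Theta(\log\log k)$ [1, 2]. Englert and Westermann [9] showed that a buffer larger by a factor of four gives a constant ratio on uniform metrics. They also proved a ratio of $O(k)$ for all symmetric metrics.

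For hierarchically well-separated trees (HSTs), [8] gives a deterministic ratio of $O(\log^2k)$, and hence a randomized ratio of $O(\log^2k\log n)$ for symmetric $n$-point metrics. Englert and Räcke [7] improved the latter to $O(\log k\log n)$. Kohler and Räcke [12] obtained a deterministic ratio of $O(\log\Delta+\min\{\log n,\log k\})$, where $\Delta$ is the aspect ratio.

Barman, Chawla, and Umboh [4] gave an offline 9-approximation on trees with buffer size $4k+1$. They and Bienkowski et al. [6] showed that shrinking the buffer by a constant factor can raise the optimum by a factor $\Omega(k)$, even on a line. We are not aware of earlier competitive guarantees for general directed metrics.

Several of our ideas have precedents.

- Letting waiting requests pay for their service, and discounting requests that the optimum also holds, both come from [8].
- Anchoring batches of requests at prescribed points comes from [4], where the anchors are tree vertices that no schedule can avoid.
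- Promoting requests through levels resembles the framework of Azar and Touitou [3].
- Our lower bounds adapt Meyerson's adversary for the parking permit problem [14]. A related construction appears in weighted paging with predictions [10].
- Lemma 7 uses the kind of telescoping familiar from Jones's traveling salesman theorem [11].
- The derandomization follows an idea of Ben-David et al. [5].

### 1.2 Our Results

In Section 2 we show that a bound in terms of $k$ alone does exist.

**Theorem 1.** *There is a deterministic polynomial-time online algorithm with buffer size $k$ whose cost is at most $11k\cdot\mathrm{OPT}_k$ in every directed metric space.*

Section 3 contains the lower bounds.

**Theorem 2.** *For every $\beta\ge1$ there is a countable directed metric space $U_\beta$, satisfying $d(x,y)\le\beta\,d(y,x)$, with the following property. For all $k\ge h\ge2$, every deterministic online algorithm with buffer size $k$ has competitive ratio*
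$$\Omega\Big(\min\Big\{\beta,\ \frac{k}{k-h+1}+\log h\Big\}\Big)$$
*against $\mathrm{OPT}_h$ on $U_\beta$, even if an additive constant is allowed.*

For $h=k=\beta$ this matches Theorem 1. Up to a constant factor, finite parts of $U_1$ are leaf metrics of HSTs, and $U_\beta$ arises from $U_1$ by discounting moves from left to right. This discount alone raises the deterministic ratio from the $O(\log^2k)$ of [8] to $\Theta(k)$.

Our main result, proved in Sections 4 to 6, is that a moderately larger buffer restores a polylogarithmic ratio.

**Theorem 3.** *Let $h\ge2$. In every directed metric space,*

1. *a randomized online algorithm with buffer size $11h$ has expected cost $O(\log^3h)\cdot\mathrm{OPT}_h$ against an oblivious adversary, and*
2. *a deterministic online algorithm with buffer size $121h$ has cost $O(\log^6h)\cdot\mathrm{OPT}_h$.*

We make no claim of efficiency for these two algorithms. Unlike the bounds of [7, 8, 12], Theorem 3 requires a larger buffer. In return it needs no symmetry and has no dependence on $n$ or $\Delta$.

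## 2. EQUAL BUFFER SIZES

### 2.1 The Algorithm

The algorithm works in phases. Let $P_i$ be the content of the buffer at the beginning of phase $i$. Let $P_0=\{x_0\}$, where $x_0$ is a dummy request with label $\lambda(x_0)=0$. The requests in $P_i\setminus P_{i-1}$ are *new* in phase $i$. Let $n_i$ be the number of input requests in $P_1\cup\dots\cup P_i$. Let $M_i$ be the $k$-th largest of their labels, or $0$ if $n_i<k$. Phase $i$ has three steps.

- **Labeling Step.** Each new request $z$ chooses a *parent* $a\in P_{i-1}$ minimizing $\lambda(a)+d(a,z)$. It receives the label $\lambda(z)=\max\{M_{i-1},\,\lambda(a)+d(a,z)\}$.

- **Selection Step.** Orient each pair in $P_i$ in its cheaper direction, breaking ties arbitrarily. Let $x_i$ have maximum out-degree in this tournament. Then $x_i$ reaches every vertex by at most two arcs [13], since a vertex not reached in this way would have larger out-degree.

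- **Processing Step.** If $x_i$ is new, let $y$ be its parent, and otherwise let $y=x_i$. Walk from $x_{i-1}$ to $y$ along a path of at most two arcs of the tournament on $P_{i-1}$. If $x_i$ is new, continue along the *parent arc* $(y,x_i)$. Serve every unserved request on this walk.

### 2.2 Analysis

Fix an optimal schedule with buffer size $k$. Let $\tau(r)$ be its cost up to and including the service of $r$, with $\tau(x_0)=0$. Call its first $\max\{0,n_i-k+1\}$ requests *$i$-settled*, and let $\theta_i$ be the cost of serving them. They are all among the first $n_i$ input requests, and at most $k-1$ of the first $n_i$ requests are not $i$-settled.

**Lemma 4.** *We have $\lambda(r)\le\tau(r)$ for every request $r$, and $M_i\le\theta_i$ for every $i$.*

*Proof.* We use induction on $i$. Let $z$ be new in phase $i$. Then $\tau(z)\ge\theta_{i-1}\ge M_{i-1}$. If $i\ge2$, then $|P_{i-1}|=k$, so $P_{i-1}$ contains an $(i-1)$-settled request $a$, which the optimum serves before $z$. If $i=1$, take $a=x_0$. In both cases $\lambda(a)+d(a,z)\le\tau(a)+d(a,z)\le\tau(z)$, and so $\lambda(z)\le\tau(z)$. If $n_i\ge k$, one of the $k$ requests with the largest labels is $i$-settled, which gives $M_i\le\theta_i$. ∎

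*Proof of Theorem 1.* We first bound the tournament arcs. For a request $r$ that is new in phase $i$ and served in phase $f$, let
$$I(r)=[\theta_{i-1},\ \max\{\tau(r),\theta_{f-1}\}].$$
If $r,r'\in P_g$, then both intervals contain $\theta_{g-1}$. The tournament arc between $r$ and $r'$ therefore costs at most $|\tau(r)-\tau(r')|\le|I(r)|+|I(r')|$. Request $r$ occurs only in the walks of phases $f$ and $f+1$, so it is an endpoint of at most four traversed tournament arcs.

Take $u\in(0,\mathrm{OPT}_k)$ different from all $\theta_i$, and let $g$ be maximal with $\theta_{g-1}<u$. If $u\in I(r)$, then either $r\in P_g$, or $r$ is one of the first $n_{g-1}$ requests and is not $(g-1)$-settled. Hence $u$ lies in at most $2k$ intervals, and the tournament arcs cost at most $8k\cdot\mathrm{OPT}_k$.

A parent arc $(y,x_i)$ costs at most $\lambda(x_i)-\lambda(y)$. This is at most the total length of the intervals $[M_{i-1},\lambda(x_i))$ and $[\lambda(y),M_{i-1})$, where the second may be empty. By Lemma 4, both lie in $[0,\mathrm{OPT}_k]$. Fix a point $u$.

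Consider the last phase $i$ whose first interval contains $u$. As $M_{i-1}\le u$, at most $k-1$ earlier requests have a label above $u$. So $u$ lies in at most $k$ first intervals.

If $u$ lies in a second interval $[\lambda(y),M_{i-1})$, let $g\le i-1$ be minimal with $M_g>u$. Since $\lambda(y)\le u$, request $y$ was new in phase $g$ or earlier. Since $y\in P_{i-1}$, it follows that $y\in P_g$. Each $y$ occurs in at most two walks, so $u$ lies in at most $2k$ second intervals. The parent arcs thus cost at most $3k\cdot\mathrm{OPT}_k$. ∎

## 3. LOWER BOUNDS

The points of $U_\beta$ are the finitely supported sequences $x=(x_1,x_2,\dots)$ of nonnegative integers. For $x\ne y$, let $j$ be the largest index at which they differ, and set
$$d(x,y)=\begin{cases}2^j/\beta&\text{if }y_j>x_j\quad\text{(a forward move)},\\ 2^j&\text{if }y_j<x_j\quad\text{(a backward move)}.\end{cases}$$
Any walk from $x$ to $y$ contains a move at an index at least $j$. If $y_j<x_j$, it contains a backward move at such an index. This proves the triangle inequality.

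Let $x^{+j}$ arise from $x$ by increasing coordinate $j$ by one and setting all lower coordinates to zero. The server starts at the zero sequence, which is also the first *base* of the adversary.

The adversary issues a request whenever the online buffer has a free slot. To *pin at $x$* means to issue requests at $x$ until the online algorithm serves one of them. This takes at most $k$ requests. All other requests are called *tokens*. We write ALG for the online cost. Theorem 2 follows from the two bounds below, each of which holds on inputs with arbitrarily large ALG.

**The bound $\Omega(\min\{\beta,k/(k-h+1)\})$.** In a round with base $x$, the adversary first issues tokens so that there is a current token at each of $x^{+1},\dots,x^{+k}$, and then pins at $x$.

At least one current token is served before the first request of the pin enters the buffer. Let $x^{+j}$ be the highest current token served by the end of the pin. The online server has moved from $x^{+j}$ to $x$ in this round, at cost at least $2^j$. The next base is $x^{+j}$. The tokens with indices above $j$ are unserved and remain current, while those with indices $1,\dots,j$ are replaced.

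Let $m=k-h+1$, and choose a uniformly random $m$-element set $A\subseteq\{1,\dots,k\}$. The offline server serves the pins at once. It serves a token with index $i\in A$ on arrival, by a round trip of cost at most $2^{i+1}$, and keeps the other $h-1$ current tokens. At the end of the round it walks through $x^{+1},\dots,x^{+j}$, at cost at most $2^{j+1}/\beta$, and serves the kept tokens there.

The expected cost of the round trips to the tokens replaced after this round is at most $(m/k)2^{j+2}$. Hence
$$\mathrm{OPT}_h\le(4m/k+2/\beta)\,\mathrm{ALG}+O(2^k).$$

**The bound $\Omega(\min\{\beta,\log h\})$.** In a round with base $x$, the adversary pins at $x^{+1}$ and issues one token at $x$. It then pins at $x^{+2},x^{+3},\dots$ until the token has been served at the end of a pin. If the last pin is at $x^{+(j+1)}$, the online server has moved from $x^{+j}$ to $x$, at cost at least $2^j$. The next base is $x^{+(j+1)}$. If a round never ends, we cut the input after the pin at $x^{+j}$ for an arbitrarily large $j$. The online algorithm then still has to pay $2^j$.

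Let $q=\lfloor\log_2h\rfloor$. For $1\le i\le q$, offline schedule $i$ follows the pins and keeps the tokens. It serves all kept tokens by a *sweep*, in which it returns to the oldest one and retraces its way forward. It sweeps whenever it holds $h-1$ tokens. It also sweeps, if it holds any token, before each move that changes a coordinate above $i$. Each return therefore costs at most $2^i$.

Sum the cost of the returns over all $q$ schedules. Sweeps of the first kind cost on average at most $2^{q+1}/(h-1)\le4\le2^{j+1}$ per round. In a round with parameter $j$, only schedules $i\le j$ make a sweep of the second kind, each at most once. These cost at most $2^{j+1}$ together.

Each schedule makes every forward move at most twice, paying at most $2^{j+3}/\beta$ for the forward moves of the round. Averaging over the schedules gives
$$\mathrm{OPT}_h\le(4/q+8/\beta)\,\mathrm{ALG}+O(h).\qquad∎$$

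## 4. THE ALGORITHM FOR LARGER BUFFERS

We first solve an *anchored problem* with a parameter $H\ge4$. Section 6 reduces the reordering buffer problem to it.

In each round $i=1,\dots,N$, at most $H$ requests arrive and an *anchor* $p_i$ is announced. The server walks from $p_{i-1}$ to $p_i$, where $p_0=x_0$, and serves some pending requests on the way. In a final round $N+1$, at most $H$ further requests arrive, there is no anchor, and all pending requests must be served. The *load* of a solution is the largest number of requests pending at the end of a round.

**Proposition 5.** *There is a deterministic online algorithm for the anchored problem with load at most $2H$ whose cost is $O(\log^3H)$ times that of any solution with load at most $H$.*

The algorithm must decide which requests it can afford to leave behind. A request that was once cheap and is now receding has to be served, unless it buys a permit to recede further. Permits become cheap when the algorithm has recently spent a lot in the same region.

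**Levels.** Let $\rho(x,y)=d(x,y)+d(y,x)$, which is a symmetric metric. For each *level* $j\in\mathbb Z$, round $0$ is a *$j$-checkpoint*. A later round $i$ is a $j$-checkpoint if $\rho(p_i,p_u)>2\cdot8^j$, where $u$ is the previous $j$-checkpoint. A *$j$-epoch* consists of a $j$-checkpoint and the following rounds before the next one.

Let $e_i(r)=d(p_{i-1},r)+d(r,p_i)$. A request $r$ is *$j$-near* from the first round $u$, not before its arrival, in which $e_u(r)\le8^j/2$. Each request has a *permit* $\pi(r)$, initially $-\infty$. A pending request $r$ is *$j$-critical* in round $i$ if
$$i\text{ is a $j$-checkpoint},\qquad r\text{ is $j$-near},\qquad\rho(p_i,r)\ge8^j,\qquad j>\pi(r).$$
It is *critical* if it is $j$-critical for some $j$.

**Prices.** The algorithm keeps a clock, which starts at $0$ and shows $t_i$ at the beginning of round $i$. The *age* of a request is the clock time since its arrival.

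Let $B=C\log_2H$ for a sufficiently large absolute constant $C$. Each round $i$ receives a *budget* $y_i$. The round's *credit* at level $j$ is $g_j(y_i)$, where
$$g_j(y)=\begin{cases}\min\{y,\,B8^j\}&\text{if }y\ge8^j/H,\\0&\text{otherwise.}\end{cases}$$
Let $u$ be the latest round of the current $j$-epoch with $g_j(y_u)+\dots+g_j(y_i)\ge B8^j$, and put $w_j(i)=t_i-t_u$. If there is no such round, put $w_j(i)=\infty$. The *price* of a critical request with highest critical level $j$ is $\min_{J\ge j}w_J(i)$. It depends on $y_i$, and it is zero if $y_i\ge B8^j$.

Each round $i\le N$ has two steps.

- **Moving Step.** If $p_i=p_{i-1}$, no request is critical, and we set $y_i=0$. Otherwise, let $y_i$ be the smallest integer power of two for which some walk from $p_{i-1}$ to $p_i$ satisfies
$$\text{length of the walk}+\text{prices of the critical requests it misses}\ \le\ y_i.$$
Follow such a walk and serve the requests on it. Each missed critical request *pays* its price, and its permit is raised to a level $J$ attaining that price.

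- **Clearing Step.** A nonempty set of pending requests is *affordable* if some closed walk from $p_i$ through it is no longer than the sum of its ages. Whenever a set is affordable, serve it by such a walk. While no set is affordable and more than $2H$ requests are pending, let the clock run. Otherwise, end the round.

In round $N+1$, the algorithm takes a shortest walk through the remaining requests. Its load is at most $2H$, and it never has more than $3H$ pending requests.

## 5. ANCHORED ANALYSIS

Fix a *reference solution* with load at most $H$. Let $L_i$ be its cost in round $i$, let $L=\sum_iL_i$, and let $s(r)$ be the round in which it serves $r$. Put
$$T=t_{N+1},\qquad Y=\sum_iy_i,\qquad\ell=\lceil\log_2(BH)\rceil.$$
Constants hidden by $O(\cdot)$ in the next two statements and their proofs do not depend on $C$.

**Property 1 (The clock is bounded).** $\ HT\le O(\ell)\,L+O(\sqrt{\ell/B})\,Y$.

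**Property 2 (The budgets are bounded).** $\ Y\le O(\ell^2B)\,L+O(\ell/B)\,Y+O(HT)$.

For large $C$, the ratio $\ell/B$ is an arbitrarily small constant. The two properties then give $Y+HT=O(\log^3H)\,L$. The moving steps cost at most $Y$. The clearing steps cost at most the sum of the ages at service, which is at most $3HT$. We show in Section 5.1 that the final round costs $O(L+Y)$. This proves Proposition 5.

### 5.1 Distances and Detours

**Lemma 6.** *Let $u\le i$ and $e_u(r)\le8^j/2$. Suppose that $\rho(p_v,r)<8^j$ for every $j$-checkpoint $v\in[u,i]$. Then $[u,i]$ contains at most one $j$-checkpoint, and $\rho(p_i,r)<7\cdot8^j$.*

*Proof.* Anchors of consecutive $j$-checkpoints are at $\rho$-distance more than $2\cdot8^j$, so they cannot both be within $8^j$ of $r$. If $[u,i]$ contains one checkpoint $v$, then $\rho(p_i,r)\le\rho(p_i,p_v)+\rho(p_v,r)<3\cdot8^j$.

If it contains none, rounds $u-1$, $u$ and $i$ lie in one epoch. Let $q$ be the anchor of its checkpoint. The closed walk $p_i,q,p_{u-1},r,p_u,q,p_i$ has length at most $6.5\cdot8^j$. ∎

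A $j$-critical request is either served or receives a permit of at least $j$. Lemma 6 therefore applies to a request that has been $j$-near since round $u$ in each of two situations:

- after the moving step of round $i$, it is pending and has a permit below $j$;
- before this step, it is pending with a permit below $j$, and it is not $j$-critical in round $i$.

Suppose that $r$ is still pending, after round $s=s(r)\le N$ or while the clock runs in that round. Then $L_s>0$, because otherwise $r$ is located at $p_s$ and is affordable. Let $j_s$ be the least level with $8^{j_s}\ge2L_s$, so that $8^{j_s}<16L_s$. Define
$$j(r)=\max\{j_s,\ \pi(r)+1\}.$$
Since $e_s(r)\le L_s$, Lemma 6 shows that after the moving step of any round $i\ge s$ in which $r$ remains pending,
$$\rho(p_i,r)<7\cdot8^{j(r)}.\tag{1}$$

Now consider the final round. If all pending requests have $s(r)=N+1$, they can be served at cost $L_{N+1}$. Otherwise, go to the one that the reference serves first, and follow the reference from there. A permit $J$ requires a total credit of $B8^J$, so $8^J\le Y$. By (1), the cost is $O(L+Y)$.

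For a subsequence $A=(a_1,\dots,a_q)$ of the reference walk, define its *excess*
$$\operatorname{exc}(A)=\sum_{u<q}d(a_u,a_{u+1})-d(a_1,a_q).$$
Its *span* is the part of the walk from $a_1$ to $a_q$. We always order sets of requests as the reference does. Since $d(a_1,a_q)\le d(a_1,p)+d(p,a_q)$, the closed walk from a point $p$ through $A$ has length at most
$$\operatorname{exc}(A)+\rho(p,a_1)+\rho(p,a_q).\tag{2}$$

The next lemma removes the dependence on the aspect ratio. It says that the reference cannot make detours at many scales for the price of one.

**Lemma 7.** *Let $K\ge2$, and consider a finite family of subsequences of the reference walk, each with at most $K$ entries. Suppose that each member $A$ has a scale $a$, which is a power of two, and a weight $\omega(A)\le\operatorname{exc}(A)$ with $a/K\le\omega(A)\le Ka$. If members of equal scale have spans with no move in common, the total weight is $O(\log K)\,L$.*

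*Proof.* Let $c=\lceil\log_2(4K^3)\rceil$. Let $S_a$ be the subsequence formed by the two ends of the walk and all entries of members of scale at least $a$. Its length $\operatorname{len}(S_a)$ lies in $[0,L]$ and is nonincreasing in $a$. A member of scale $a$ is *hit* if the interior of its span contains an entry of a member of scale at least $2^ca$.

Delete from $S_a$ the interiors of the spans of all members of scale $a$ that are not hit. This reduces the length by at least their total excess, and $S_{2^ca}$ remains a subsequence. Their total weight is thus at most $\operatorname{len}(S_a)-\operatorname{len}(S_{2^ca})$. Summing over all scales gives at most $cL$.

A member $A$ of scale $a$ hits at most $K$ members of each scale up to $a/2^c$. Their total weight is at most $2K^2a/2^c\le\omega(A)/2$. Hence the members that are hit carry at most half of the total weight. ∎

### 5.2 Proof of Property 1

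Let $\operatorname{hold}(r)$ be the clock time from the arrival of $r$ until $t_{s(r)}$. Let $\operatorname{late}(r)$ be the clock time from $t_{s(r)}$ until the algorithm serves $r$, or $0$ if it serves $r$ earlier. While the clock runs, between $2H$ and $3H$ requests are pending, and the reference holds at most $H$. Therefore
$$\sum_r\operatorname{hold}(r)\le HT,\qquad HT\le\sum_r\operatorname{late}(r)\le3HT.\tag{3}$$

Consider a request $r$ with $\operatorname{late}(r)>0$, and write $s=s(r)$. Let $a$ be the power of two with $2a\le\operatorname{late}(r)<4a$. Let $\sigma$ be the multiple of $a$ in $[t_s+a,t_s+2a)$. The *snapshot* of $r$ is the moment when the clock is about to advance from the value $\sigma$.

At this moment $r$ is pending, its age is at least $a$, and no set is affordable. By (2), every set $X$ of requests with the same pair $(a,\sigma)$ satisfies
$$a|X|\le\operatorname{exc}(X)+2\max_{r\in X}\rho(p,r),\tag{4}$$
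where $p$ is the current anchor. Put $\gamma=\sqrt{B/\ell}\ge1$. We assign each request to the first of the following cases that applies.

**(i) $\operatorname{hold}(r)\ge16a$.** By (3), these requests have total lateness at most $HT/4$.

**(ii) At some time, $r$ pays a price of at least $\gamma a$.** All paid prices sum to at most $Y$, so these requests have total lateness at most $4Y/\gamma$.

**(iii) At the snapshot, $\pi(r)<j_s$.** Let $X$ be the set of such requests with given $s$ and $a$. They have the same $\sigma$, and $\operatorname{exc}(X)\le L_s$. By (1) and (4), $a|X|\le225L_s$. Also $|X|\le3H$. Summing $\min\{3Ha,225L_s\}$ over the powers of two $a\le225L_s$ gives $O(\ell)L_s$. The total lateness in this case is $O(\ell)L$.

**(iv) At the snapshot, $\pi(r)\ge j_s$.** Let $X$ be the set of such requests with given $(a,\sigma)$, and let $J$ be their largest permit. By (1) and (4), $a|X|\le\operatorname{exc}(X)+112\cdot8^J$.

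To the sets with $\operatorname{exc}(X)\ge a|X|/2$ we apply Lemma 7, with scale $a$, weight $a|X|/2$ and $K=3H$. For fixed $a$, their spans have no move in common, because the values $t_{s(r)}$ lie in the disjoint intervals $(\sigma-2a,\sigma-a]$. These sets contribute $O(\ell)L$.

Every other set satisfies $a|X|<224\cdot8^J$. Take $r\in X$ with permit $J$. As (i) does not apply, $r$ obtained this permit at a clock time in $(\sigma-18a,\sigma]$. As (ii) does not apply, its price was below $\gamma a$. The rounds $u$ with
$$t_u\in(\sigma-(18+\gamma)a,\ \sigma]$$
thus have total credit at least $B8^J>Ba|X|/224$ at level $J$. Each of these rounds with nonzero credit has $y_u\ge8^J/H>a/(224H)$. Since $Ba|X|/224\le BHa$, we obtain
$$a|X|\le\frac{224}{B}\sum_u\min\{y_u,BHa\},$$
where the sum is over the rounds in this time interval with $a<224Hy_u$.

For fixed $u$ and $a$, only $O(\gamma)$ values of $\sigma$ are possible. The sum of $\min\{y_u,BHa\}$ over the powers of two $a<224Hy_u$ is $O(\ell)y_u$. These sets therefore contribute $O(\gamma\ell/B)\,Y$.

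Together with (3), the four cases give
$$HT\le HT/4+O(\ell)L+O(1/\gamma+\gamma\ell/B)\,Y,$$
which is Property 1. ∎

### 5.3 Proof of Property 2

In a round $i$ with $y_i>0$, no walk is feasible for the budget $y_i/2$. We apply this to one particular walk.

Let $A_{i,j}$ be the set of pending requests $r$ with $s(r)<i$ and $j(r)=j$ that are $j$-critical in round $i$. Here $j(r)$ is evaluated before the moving step. The *comparison walk* makes a closed walk from $p_{i-1}$ through each nonempty $A_{i,j}$, and then follows round $i$ of the reference. By (1) and (2), its length $c_i$ satisfies
$$c_i\le L_i+\sum_{j:\,A_{i,j}\ne\emptyset}\big(14\cdot8^j+\operatorname{exc}(A_{i,j})\big).$$

**Lemma 8.** $\sum_ic_i\le O(\ell)L+O(\ell/B)Y$.

*Proof.* If $r\in A_{i,j}$, then $i$ is a $j$-checkpoint, and by Lemma 6 there is at most one $j$-checkpoint in $[s(r),i-1]$. Number the $j$-checkpoints consecutively. The sets $A_{i,j}$ at even checkpoints then have spans with no move in common, and so do those at odd checkpoints.

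By (1), $\operatorname{exc}(A_{i,j})\le42H\cdot8^j$. We apply Lemma 7 twice to the sets with excess at least $8^j$, using scale $8^j$ and the excess as weight. Their total excess is $O(\ell)L$. It remains to bound the sum of $8^j$ over all nonempty $A_{i,j}$. Choose one request $r$ from each such set.

If $j=j_{s(r)}$, charge $8^j<16L_{s(r)}$ to round $s(r)$. Each round is charged at most twice.

Otherwise $r$ has the permit $J=j-1$, obtained in a round $v<i$. Charge $8^j$ to the $J$-epoch of $v$, whose total credit at level $J$ is at least $B8^J$. Request $r$ was already $j$-near in round $v$, so $[v,i-1]$ contains at most one $j$-checkpoint. The $J$-epoch also contains at most one, because its anchors are within $\rho$-distance $4\cdot8^J$ of one another. Hence the epoch is charged at most three times.

Since $\sum_Jg_J(y)=O(\ell)y$ for every $y$, the charges to epochs total $O(\ell/B)Y$. ∎

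Call $(r,i)$ an *event* if $r$ is critical in round $i$ and is missed by the comparison walk. The *level* of the event is the highest critical level of $r$ in that round. Different events of one request have different levels.

By the minimality of $y_i$, we can choose *shares* $x(r,i)\ge0$ for the events of round $i$, each at most the price of $r$ under the budget $y_i/2$, such that
$$\sum_rx(r,i)\ \le\ y_i/2\ \le\ c_i+\sum_rx(r,i).\tag{5}$$
We discard events with share zero. Every remaining event of level $j$ has a positive price under the budget $y_i/2$, and so
$$x(r,i)\le y_i/2<B8^j.\tag{6}$$

To bound the shares, we group the events around *posts*. A post has a round $u$ and a level $J$. Put $D(r)=\operatorname{hold}(r)+\operatorname{late}(r)$.

**Lemma 9.** *The events can be assigned to posts so that the following hold.*

1. *If $(r,i)$ is assigned to $(u,J)$, then its level is at most $J$, at most two $J$-checkpoints lie between $u$ and $i$, and $|t_i-t_u|\le D(r)$.*
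2. *Each request uses at most two posts, and each post is used by at most $2H$ requests.*
3. *The sum of $8^J$ over all posts is $O(L)$.*

*Proof.* There are no events with $i=s(r)$.

Suppose first that $i>s=s(r)$. Then $r$ is not $j(r)$-critical in round $i$. By Lemma 6, $\rho(p_i,r)<7\cdot8^{j(r)}$, and $[s,i]$ contains at most one $j(r)$-checkpoint. The level of the event is therefore below $j(r)$. It is also above $\pi(r)$, which forces $j(r)=j_s$. Assign the event to a post $(s,j_s)$. The reference serves at most $2H$ requests in round $s$, and $8^{j_s}<16L_s$, so these posts have the required properties.

Now let $r$ have an event with $i<s=s(r)$. Let $J$ be the largest level for which there are rounds $u\le v<s$, not before the arrival of $r$, with
$$e_u(r)\le8^J/2\qquad\text{and}\qquad\rho(p_v,r)\ge8^J.$$
Choose $u$ as early as possible, and put $I(r)=[u,s]$. All events of $r$ before round $s$ have level at most $J$ and lie in $I(r)$. By the maximality of $J$ and Lemma 6, $[u,s-1]$ contains at most one $(J+1)$-checkpoint.

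The subsequence $(p_{u-1},p_u,p_v,r)$ of the reference walk, with $p_v$ omitted if $v=u$, has its span within the rounds of $I(r)$. Since $d(r,p_v)\le d(r,p_u)+d(p_u,p_v)$, its excess is
$$d(p_{u-1},p_u)+d(p_u,p_v)+d(p_v,r)-d(p_{u-1},r)\ \ge\ \rho(p_v,r)-e_u(r)\ \ge\ 8^J/2.$$

For each $J$, choose a largest family of disjoint intervals among these $I(r)$. By the greedy algorithm for intervals, equally many rounds suffice to meet all the intervals of level $J$. Place a post of level $J+1$ at each of these rounds. Assign all events of $r$ before round $s$ to one such post in $I(r)$.

Every request using a post is pending for the reference during the round of that post, so there are at most $2H$ of them. Finally, apply Lemma 7 to the subsequences of the chosen disjoint intervals, with scale $8^J$, weight $8^J/2$ and $K=4$. This gives the third claim. ∎

**Lemma 10.** *The sum of all shares is at most $O(\ell^2B)L+8HT$.*

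*Proof.* Fix a post $(u,J)$ and consider its events.

By (6), the shares of at most $8^J/H$ that belong to one request sum to at most
$$\sum_{j\le J}\min\{8^J/H,\ B8^j\}=O(\ell)\,8^J/H.$$
Over all requests of the post, this is $O(\ell)8^J$.

Every other event, of level $j$ say, satisfies $8^J/H<x(r,i)<B8^j\le B8^J$. Hence a request has at most $\ell$ such events at this post. Over all posts, those with $x(r,i)\le D(r)/\ell$ contribute at most $2\sum_rD(r)\le8HT$, by (3).

The remaining events satisfy $|t_i-t_u|<\ell\,x(r,i)$. Group them by the power of two $\mu$ with $\mu\le x(r,i)<2\mu$. There are $O(\ell)$ groups. The rounds of one group lie in a clock interval of length $4\ell\mu$ and in at most five $J$-epochs. We can therefore divide the group into $O(\ell)$ cells, each within one $J$-epoch and one half-open clock interval of length $\mu$.

Every round $i$ of a cell has $y_i>8^J/H$ and $y_i/2<B8^J$. By (5),
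$$g_J(y_i)\ge y_i/2\ge\sum_rx(r,i).$$
Let $i^*$ be the last round of the cell. If the earlier rounds of the cell had total credit at least $B8^J$ at level $J$, then $w_J(i^*)<\mu$ would hold for every choice of $y_{i^*}$. This is impossible, since an event of level at most $J$ has a share, and hence a price, of at least $\mu$ in round $i^*$. So the shares of the earlier rounds sum to less than $B8^J$, and so do those of round $i^*$.

The remaining events of the post thus contribute $O(\ell^2B)8^J$. Summing over the posts with Lemma 9 proves the claim. ∎

Summing (5) over all rounds and applying Lemmas 8 and 10 gives Property 2. ∎

## 6. CHOOSING THE ANCHORS

Split the input into windows $W_1,\dots,W_N$ of $3h$ requests each, followed by a remainder of fewer than $3h$ requests. Window $W_i$ arrives in round $i$, and the remainder arrives in round $N+1$. We run the algorithm of Proposition 5 with $H=4h$. At most $8h$ requests remain after a round, so a buffer of size $11h$ contains the whole next window.

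In a directed metric there need not be a point that every schedule visits. We look instead for points that can be inserted cheaply on average. For $p\in W_i$, let $\delta(p)$ be the smallest radius such that at least $h$ requests $r\in W_i$ satisfy $d(p,r)\le\delta(p)$. The $h$ requests of $W_i$ with the smallest values of $\delta$ are its *candidates*.

Let $S$ be any schedule with buffer size $h$. For $i\le N$, its *stage* $i$ begins after stage $i-1$ and ends with service number $3hi-h+1$, at a point $o_i$. For $p\in W_i$, put $f_i(p)=0$ if $S$ serves $p$ in stage $i$, and $f_i(p)=d(o_i,p)$ otherwise.

**Lemma 11.** *For any choice of candidates $p_i\in W_i$ as anchors, there is an anchored solution with load at most $4h$ and cost at most $3\operatorname{cost}(S)+\sum_if_i(p_i)$. Moreover,*
$$\sum_i\sum_{p\in W_i}f_i(p)\le h\operatorname{cost}(S).$$

*Proof.* Stages $1,\dots,i$ serve only requests of $W_1\cup\dots\cup W_i$ and leave $h-1$ of them unserved. So stage $i$ serves at least $2h+1$ requests of $W_i$. Let $\Theta_i$ be its cost.

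Each of the first $h$ of these requests is followed by at least $h$ others in the same stage, and so has $\delta\le\Theta_i$. Hence every candidate has $\delta\le\Theta_i$. At most $h-1$ requests of $W_i$ are served outside stage $i$. It follows that $d(p_i,a)\le\Theta_i$ for some request $a$ served in stage $i$.

If $S$ does not serve $p_i$ in stage $i$, insert the closed walk $a,o_i,p_i,a$ at $a$. This costs at most $2\Theta_i+f_i(p_i)$. In either case stage $i$ now visits $p_i$, and we end round $i$ at this visit. Round $i$ then serves only requests that have arrived. At its end all earlier stages are complete, so at most $h-1+3h$ requests are pending.

For the second claim, a nonzero $f_i(p)$ is at most the cost of $S$ from the end of stage $i$ until it serves $p$. A move made after stage $g$, and before the end of the next stage if there is one, is counted only for requests of $W_1\cup\dots\cup W_g$ that are unserved after stage $g$. There are $h-1$ of these. ∎

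*Proof of Theorem 3.* The randomized algorithm $R$ chooses each anchor uniformly among the $h$ candidates. Apply Lemma 11 to an optimal schedule. The resulting anchored solution has expected cost at most $4\,\mathrm{OPT}_h$. Proposition 5 holds for every choice of anchors, so $R$ has expected cost $O(\log^3h)\,\mathrm{OPT}_h$.

For the deterministic algorithm, carry out the construction of this section with $h'=11h$ in place of $h$. This needs buffer size $11h'=121h$. Let $S$ be the random schedule that $R$, with its original parameter $h$, produces on the same input. It is a schedule with buffer size $h'$.

The first $3h'i-h'+1$ services of $R$ depend only on its random choices and the first $3h'i$ requests. Once window $i$ is in the buffer, we can therefore compute $\mathbb E[f_i(p)]$ for every candidate $p$, by enumerating the finitely many random choices of $R$. Choose as $p_i$ a candidate that minimizes this expectation. The minimum is at most the average over the $h'$ candidates, so Lemma 11 gives
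$$\mathbb E\Big[3\operatorname{cost}(S)+\sum_if_i(p_i)\Big]\le4\,\mathbb E[\operatorname{cost}(S)]=O(\log^3h)\,\mathrm{OPT}_h.$$
Hence the anchored instance has a solution with load at most $4h'$ and at most this cost. Proposition 5 contributes a further factor $O(\log^3h)$. ∎

## 7. CONCLUSIONS

For directed metric spaces, the deterministic competitive ratio is $\Theta(k)$ with equal buffers. Once the online buffer is at least 121 times as large as the offline buffer, the ratio lies between $\Omega(\log h)$ and $O(\log^6h)$.

We have not determined the ratio between these regimes. Theorem 2 leaves open whether buffer size $(1+\varepsilon)h$ already permits a polylogarithmic ratio. Our choice of anchors needs a window larger than the offline buffer, so a positive answer would require a different way to guide the server. It is also open whether randomization gives a polylogarithmic ratio with equal buffers, and whether the guarantees of Theorem 3 can be achieved in polynomial time.

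## 8. REFERENCES

[1] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. Almost tight bounds for reordering buffer management. In *STOC*, 2011.

[2] N. Avigdor-Elgrabli and Y. Rabani. An optimal randomized online algorithm for reordering buffer management. In *FOCS*, 2013.

[3] Y. Azar and N. Touitou. Beyond tree embeddings – a deterministic framework for network design with deadlines or delay. In *FOCS*, 2020.

[4] S. Barman, S. Chawla, and S. Umboh. A bicriteria approximation for the reordering buffer problem. arXiv:1204.5823, 2012.

[5] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11, 1994.

[6] M. Bienkowski, M. Böhm, Ł. Jeż, P. Laskoś-Grabowski, J. Marcinkowski, J. Sgall, A. Spyra, and P. Veselý. Logarithmic price of buffer downscaling on line metrics. arXiv:1610.04915, 2016.

[7] M. Englert and H. Räcke. Reordering buffers with logarithmic diameter dependency for trees. In *SODA*, 2017.

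[8] M. Englert, H. Räcke, and M. Westermann. Reordering buffers for general metric spaces. In *STOC*, 2007. Journal version: *Theory of Computing*, 6:27–46, 2010.

[9] M. Englert and M. Westermann. Reordering buffer management for non-uniform cost models. In *ICALP*, 2005.

[10] Z. Jiang, D. Panigrahi, and K. Sun. Online algorithms for weighted paging with predictions. In *ICALP*, 2020.

[11] P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

[12] M. Kohler and H. Räcke. Reordering buffer management with a logarithmic guarantee in general metric spaces. In *ICALP*, 2017.

[13] H. G. Landau. On dominance relations and the structure of animal societies III. *Bulletin of Mathematical Biophysics*, 15, 1953.

[14] A. Meyerson. The parking permit problem. In *FOCS*, 2005.

[15] H. Räcke, C. Sohler, and M. Westermann. Online scheduling for sorting buffers. In *ESA*, 2002.
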